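\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\def\Prob{\mathrm{P}}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\ii{\mathrm{i}}
\def\Lap{\mathcal{L}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\real}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal spectral estimation of the mixed membership stochastic blockmodel with more communities than dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixed membership stochastic blockmodel, the number of communities can far exceed the rank of the block matrix. A spectral embedding then shows a polytope, and most communities may be hidden in its interior. We determine how well such a model can be estimated from one graph on $n$ nodes. Suppose that the memberships are Dirichlet with known total concentration $\theta$, that the block matrix has rank at most $d$, where $d \geq 2$, and that the sparsity factor $\rho \geq \log(n)/n$ is known. With no condition on the number, sizes or separation of the communities, or on the non-zero eigenvalues, the minimax mean absolute error for the block matrix, with communities weighted by size and optimally matched, has exact order $n^{-1/(2\theta+d)} + (n\rho)^{-1/2}$. The rate is attained, without knowing the rank or the number of communities, by a spectral embedding followed by a convex programme that makes the point cloud stationary under stick-breaking. Over this class, knowledge of $\theta$ cannot be dispensed with. However, an upper bound on $\theta$ suffices if there are at least two communities and their Dirichlet parameters and separations exceed a small negative power of $n\rho$. Choosing the largest concentration that fits the data then recovers the number of communities, the block matrix and the Dirichlet parameter, whatever the rank.
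\end{abstract}

\section{Introduction}
Spectral embedding turns a graph into a cloud of points, and much of the statistical theory of networks explains how to read the parameters of a model from the shape of that cloud. Under the stochastic blockmodel \citep{holland1983} there is one cluster per community, and clustering the points is consistent \citep{rohe2011,lei2015}.

The mixed membership stochastic blockmodel \citep{airoldi2008} lets each node divide itself among $k$ communities, in proportions drawn from a Dirichlet$(\alpha)$ distribution. A $k \times k$ matrix $B$ gives the edge probabilities between communities. \citet{rpt2017} observed that, for non-negative definite $B$, this is a random dot product graph whose latent positions fill a polytope, and they proposed to fit the enclosing polytope of minimum volume. Their treatment is unusual in allowing the rank $d$ of $B$ to be smaller than $k$. In that case their theorem covers $B$ only when every community is a corner of the polytope, and it does not cover $\alpha$. It also takes $k$ and $d$ as known, and gives no rate. Yet a graph that embeds well in a few dimensions need not have few communities. This raises the question of how much a low-dimensional embedding reveals about the communities behind it.

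Our main result, Theorem~\ref{thm:minimax}, gives the exact rate. Let the concentration $\theta = \sum_a \alpha_a$ and the sparsity factor $\rho \geq \log(n)/n$ be known, and let $d \geq 2$. Over \emph{all} models of rank at most $d$, with any number of communities, the minimax mean absolute error for $B$, with communities weighted by size and optimally matched, is
\[
n^{-1/(2\theta+d)} + (n\rho)^{-1/2},
\]
up to constants depending only on $d$ and $\theta$. Theorem~\ref{thm:recovery} treats a concentration known only to be at most $\bar\theta$. For some $c = c(\bar\theta) > 0$, it recovers $k$ exactly, and every entry of $B$ and $\alpha$ to within $(n\rho)^{-c}$, provided that $k \geq 2$ and that the entries of $\alpha$ and the distances between rows of $B$ are at least $(n\rho)^{-c}$. No condition is placed on the rank. In a dense graph, polynomially many communities can therefore be recovered from a one-dimensional embedding.

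Existing rates for mixed membership networks assume that $B$ has full rank. This includes the tensor method of \citet{anandkumar2014}, the vertex hunting methods of \citet{mao2021} and \citet{jin2024}, and the minimax results of \citet{noskov2023} and \citet{jiang2024}. Indeed, when the memberships are treated as free parameters, the model is generally not identifiable if $\rank(B) \leq k-2$ \citep{mao2021}, so their distribution must be used. The closest work concerns topic models. \citet{nguyen2015} estimates the population polytope, and \citet{nguyen2016} the base measure of a hierarchical Dirichlet process. \citet{do2025} and \citet{nguyenho2026} use Dirichlet moments to recover linearly dependent topics, the latter with unknown concentration. In these last two papers the number of topics is fixed, and in the general bounds of \citet{nguyenho2026} the separation enters with an exponent that grows linearly in that number.

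The key is to treat the problem as a deconvolution. Each latent position is a mean of a Dirichlet process, so its law is stationary for a Markov chain that moves a point a random fraction of the way towards a random community \citep{feigin1989,sethuraman1994}. Given the point cloud, the stationarity equation is \emph{linear} in the unknown distribution of communities. Using the identity of \citet{cifarelli1990}, we show that solving it costs $\theta$ derivatives, uniformly over all configurations of communities. The rate accordingly resembles that of Wasserstein deconvolution with ordinary smooth noise \citep{dedecker2015}, although here the noise is itself generated by the unknown distribution.

\section{Mixed membership stochastic blockmodels as stationary point clouds}\label{sec:model}
Graphs are simple and undirected, on nodes $1, \ldots, n$, with adjacency matrix $A$. We write $\lVert\cdot\rVert$ for the Euclidean norm of a vector and the spectral norm of a matrix.

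\begin{definition}[Mixed membership stochastic blockmodel]
Let $B \in [0,1]^{k\times k}$ be symmetric, $\alpha \in (0,\infty)^k$ and $\rho \in (0,1]$. Draw $\pi_1, \ldots, \pi_n$ independently from $\text{Dirichlet}(\alpha)$ and, given these, let
\[
A_{ij} \overset{ind}{\sim} \text{Bernoulli}(\rho\, p_{ij}), \qquad p_{ij} = \pi_i^T B \pi_j, \qquad i<j.
\]
We call $\theta = \sum_a \alpha_a$ the \emph{concentration} and $w_a = \alpha_a/\theta$ the \emph{size} of community $a$.
\end{definition}

If $\rank(B) \leq d$, then $B_{ab} = v_a^T J v_b$ for some $v_1, \ldots, v_k \in \R^d$ and a symmetric matrix $J$. With $V = [v_1, \ldots, v_k]^T$, the graph is a generalised random dot product graph with latent positions $V^T\pi_i$ \citep{rpt2017,rctp2022}.

\begin{definition}[Dirichlet mean]
Given $v_1, \ldots, v_k \in \R^d$ and $\alpha$, the \emph{community distribution} is $G = \sum_a w_a \delta_{v_a}$, and its \emph{Dirichlet mean} is $X = V^T\pi$, where $\pi \sim \text{Dirichlet}(\alpha)$. Write $\phi(t) = \E \exp(\ii t^TX)$, and $\chi_H$ for the characteristic function of a distribution $H$. The \emph{residual} of a trial concentration $\vartheta>0$ and a trial distribution $H$ is
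\begin{equation}\label{eq:residual}
R_{\vartheta,H}(t) = \phi(t) - \vartheta\int_0^1 y^{\vartheta-1}\phi(yt)\,\chi_H\{(1-y)t\}\,dy .
\end{equation}
\end{definition}

The next two facts are classical; see \citet{lijoi2009} for a survey. Complex powers are taken on the principal branch.

\begin{lemma}[Stick-breaking and Cifarelli--Regazzini identities]\label{lem:identities}
Let $\pi \sim \text{Dirichlet}(\alpha)$, $\beta \sim \text{Beta}(\theta,1)$ and $a \sim w$ be independent, and let $e_a$ be the $a$th coordinate vector. Then $\beta\pi + (1-\beta)e_a \sim \text{Dirichlet}(\alpha)$, so that $R_{\theta,G} = 0$. Moreover, for $\omega \in \R^d$ and $\real s>0$,
\begin{equation}\label{eq:CR}
\int_0^\infty u^{\theta-1}e^{-su}\phi(u\omega)\,du = \Gamma(\theta)\prod_{a=1}^k (s-\ii\,\omega^Tv_a)^{-\alpha_a}.
\end{equation}
\end{lemma}
\begin{proof}
Given $a$, the vector $\beta\pi+(1-\beta)e_a$ is $\text{Dirichlet}(\alpha+e_a)$, whose density relative to $\text{Dirichlet}(\alpha)$ is $x \mapsto x_a/w_a$. These densities average to one under $w$, which proves the first claim. Next let $\gamma \sim \text{Gamma}(\theta,1)$ be independent of $\pi$, so that $\gamma\pi$ has independent $\text{Gamma}(\alpha_a,1)$ coordinates. For real $s>0$, both sides of \eqref{eq:CR} equal $\Gamma(\theta)s^{-\theta}\,\E\exp(\ii\gamma\,\omega^TX/s)$, and both are analytic on $\real s>0$.
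\end{proof}

\section{Spectral estimation with any number of communities}\label{sec:estimation}
We observe one graph and wish to estimate $B$ and $\alpha$. Throughout, $n \geq 4$ and $\rho \in [\log(n)/n, 1]$ is known. In this section $\theta$ is also known. An estimate need not have the right number of communities, so we use the loss
\[
\ell\{(B,\alpha),(B',\alpha')\} = \min_{\gamma}\sum_{a,b,a',b'}\gamma_{aa'}\gamma_{bb'}\,\lvert B_{ab}-B'_{a'b'}\rvert ,
\]
where $\gamma$ ranges over couplings of the size vectors $w$ and $w'$. This is the usual $L^1$ distance between weighted graphs \citep{lovasz2012}, and it satisfies the triangle inequality. It compares the communities themselves, which is more demanding than comparing the edge probabilities $p_{ij}$.

The procedure embeds the graph, estimates $\phi$ from the embedding, and minimises the residual. The embedding is an out-of-sample one \citep{levin2021}, with the eigenvectors put in the basis of \citet{lewis1978} and their rows normalised. The normalisation keeps all weights bounded, however small a community or an eigenvalue may be. We do not project onto $d-1$ principal components, because when $d<k$ the $v_a$ need not lie in an affine hyperplane, as the example $B = vv^T$ shows.

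Let $N = \lfloor n/2\rfloor$ and $\Delta = N\rho$, and let $A_0$ be the adjacency matrix of nodes $1, \ldots, N$. Let $\tau_0 = c_1\Delta^{-1/2}$, where $c_1 \geq 1$ is the absolute constant fixed in \eqref{eq:concentration} below.

\begin{definition}[Normalised spectral embedding at threshold $\tau$]\label{def:embedding}
\leavevmode
\begin{enumerate}
\item Let $\tilde P$ be $A_0/\rho$ with all eigenvalues of magnitude below $N\tau$ set to zero. Let $u_1, \ldots, u_N$ be the rows of the matrix of retained orthonormal eigenvectors.
\item Let $M$ maximise the concave function $\log\det M - N^{-1}\sum_i\lVert Mu_i\rVert$ over positive definite matrices. Put $f_i = Mu_i$ and $z_i = f_i/\lVert f_i\rVert$, with $z_i = 0$ if $f_i = 0$.
\item Apply a common orthogonal transformation to all $f_i$ and $z_i$ so that $\tilde P_{ii'} = f_i^T\Lambda f_{i'}$ with $\Lambda$ diagonal. Delete from $f_i$, $z_i$ and $\Lambda$ every coordinate $l$ with $\lvert\Lambda_{ll}\rvert<\tau$.
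\item For $N<j\leq 2N$, let $\hat X_j = \Delta^{-1}\sum_{i\leq N}A_{ij}z_i$, and let $\hat p_{ij}$ be $f_i^T\hat X_j$ truncated to $[0,1]$.
\item Define
\[
\hat\phi(t) = \frac1N\sum_{j=N+1}^{2N}\ \prod_{i=1}^N\left(1+\frac{\ii\, t^Tz_i\,A_{ij}}{\Delta}\right)\exp\left\{-\frac{(t^Tz_i)^2\,\hat p_{ij}^2}{2N^2}\right\},
\]
and let $\hat R_{\vartheta,H}$ be \eqref{eq:residual} with $\hat\phi$ in place of $\phi$.
\end{enumerate}
\end{definition}

The function $\hat\phi$ is the empirical characteristic function of the $\hat X_j$, corrected for the Bernoulli noise in the edges.

\begin{definition}[Spectral estimation with known concentration]\label{def:known}
\leavevmode
\begin{enumerate}
\item Let $\hat d$ be the larger of $2$ and the number of eigenvalues of $A_0/\rho$ of magnitude at least $N\tau_0$. Put $\tau = \max\{\tau_0, N^{-1/(2\theta+\hat d)}\}$ and $T = 1/\tau$.
\item Embed at threshold $\tau$, and pad all vectors and the matrix $\Lambda^{-1}$ with zeros to dimension $\hat d$.
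\item Among distributions $H$ on the points of $N^{-1}\mathbb Z^{\hat d}$ in the unit ball, let $\hat G$ minimise $\lVert \hat R_{\theta,H}\rVert_T$, where
\[
\lVert R\rVert_T^2 = \int\!\!\int_0^T(1+u)^{2\theta-1}\lvert R(u\omega)\rvert^2\,du\,d\omega
\]
and $d\omega$ is the uniform distribution on the unit sphere.
\item If $\hat G$ has atoms $\hat v_a$ with masses $\hat w_a$, put $\hat\alpha_a = \theta\hat w_a$, and let $\hat B_{ab}$ be $\hat v_a^T\Lambda^{-1}\hat v_b$ truncated to $[0,1]$.
\end{enumerate}
\end{definition}

Step 3 is a least squares problem over a simplex of $O(n^{\hat d})$ weights. Let $\mathcal M(d,\theta)$ be the set of all pairs $(B,\alpha)$, with any number of communities, such that $\rank(B)\leq d$ and $\sum_a\alpha_a = \theta$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
For every integer $d\geq2$ and every $\theta>0$ there are constants $c, C>0$ such that, for all $n\geq4$ and $\rho\in[\log(n)/n,1]$,
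\[
c\,r_n \;\leq\; \inf_{(\hat B,\hat\alpha)}\ \sup_{(B,\alpha)\in\mathcal M(d,\theta)}\E\,\ell\{(\hat B,\hat\alpha),(B,\alpha)\}\;\leq\; C\,r_n,
\qquad r_n = n^{-1/(2\theta+d)}+(n\rho)^{-1/2}.
\]
The upper bound is attained by Definition~\ref{def:known}, which uses neither $k$ nor $d$. The lower bound holds even if $B$ is required to be non-negative definite.
\end{theorem}

As $\theta\to0$ the model approaches a stochastic blockmodel, and the first exponent approaches $1/d$, the exponent for estimating a distribution on $\R^d$ from a direct sample. Mixing thus acts like $2\theta$ additional dimensions. The second term is the strength of the weakest community structure that the edges can reveal.

The proof is given in the appendix. Its central step is the following inequality, in which $W_1$ is the Wasserstein distance and the constant does not depend on $k$.

\begin{lemma}[Stability of the stationarity equation]\label{lem:stability}
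Let $d\geq2$ and $T\geq2$. Let $G$ be a community distribution, and $H$ any distribution, on the unit ball of $\R^d$. Then, with $C$ depending only on $d$ and $\theta$,
\[
W_1(G,H)^2\leq C\left(T^{-2}+T^{d-2}\lVert R_{\theta,H}\rVert_T^2\right).
\]
\end{lemma}

The reason is that the product in \eqref{eq:CR} has modulus at least $(1+\lvert s\rvert)^{-\theta}$ for every unit vector $\omega$, however many factors it has. Sampling error contributes $T^{2\theta}/n$ to the squared residual, and balancing $T^{-2}$ against $T^{2\theta+d-2}/n$ gives the first term of $r_n$.

\section{Maximising the concentration}\label{sec:concentration}
When $\theta$ is unknown, several concentrations can fit the same point cloud. For example, two communities at $0$ and $1$ with $\alpha = (1,1)$ give uniform latent positions. So does a continuum of communities following the arcsine law, with concentration $1/2$ \citep{cifarelli2000}. The next lemma shows that this ambiguity is one-sided: the true concentration of a finite model is the \emph{largest} one that fits. A related moment argument is used by \citet{nguyenho2026} for a fixed number of topics. Here the exponent $L$ is free of $k$, and $H$ is arbitrary.

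\begin{lemma}[No larger concentration fits]\label{lem:largest}
For every $\bar\theta\geq1$ there is $L\geq1$ such that the following holds for all $\varsigma\in(0,1/2]$. Let $k\geq2$, let $v_1,\ldots,v_k\in[-1,1]$ be at least $\varsigma$ apart, let $\min_a\alpha_a\geq\varsigma$, and let $\theta\leq\vartheta\leq\bar\theta+1$. Put $\mathcal I_a = [v_a-\varsigma/3,v_a+\varsigma/3]$. If a distribution $H$ on $\R$ satisfies
\[
\int_0^{\varsigma^{-L}}\lvert R_{\vartheta,H}(u)\rvert^2\,du\leq\varsigma^L,
\]
then
\[
(\vartheta-\theta)+\sum_a\lvert\vartheta H(\mathcal I_a)-\alpha_a\rvert+\vartheta H\Big(\R\setminus\bigcup_a\mathcal I_a\Big)\leq\varsigma .
\]
\end{lemma}

We apply the lemma along random directions, a device familiar from Gaussian mixtures \citep{kalai2010}, and use the embedded nodes as the possible locations of communities. This avoids any grid in high dimension. Given $\bar\theta \geq 1$, put
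\[
c = \frac1{200L(1+\bar\theta)},\quad \epsilon = (n\rho)^{-c},\quad \tau = \epsilon^{10},\quad \varsigma = \epsilon^{13},\quad T = \varsigma^{-L},\quad \eta = \Delta^{-1/(4+4\bar\theta)}.
\]

\begin{definition}[Spectral estimation with unknown concentration]\label{def:unknown}
\leavevmode
\begin{enumerate}
\item Embed at threshold $\tau$, and call the first $\lfloor\Delta\rfloor$ points $\hat X_j$ \emph{candidates}. Draw $m = \lceil2\log_2\Delta\rceil$ independent uniform unit vectors $\omega_1,\ldots,\omega_m$.
\item Let $\hat\theta$ be the largest multiple of $\eta$ in $(0,\bar\theta+1]$ for which some distribution $\hat G$ on the candidates satisfies
\[
\sum_{l=1}^m\int_0^T\lvert\hat R_{\hat\theta,\hat G}(u\omega_l)\rvert^2\,du\leq\eta .
\]
\item Call a candidate \emph{heavy} if $\hat\theta\hat G$ gives mass at least $\epsilon/2$ to the closed ball of radius $2\tau$ around it. Let $\hat v_1,\ldots,\hat v_{\hat k}$ be a maximal set of heavy candidates more than $6\tau$ apart, chosen greedily.
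\item Let $\hat\alpha_a$ be the $\hat\theta\hat G$-mass of the closed ball of radius $4\tau$ around $\hat v_a$, and let $\hat B_{ab} = \hat v_a^T\Lambda^{-1}\hat v_b$.
\end{enumerate}
If a step cannot be carried out, the output is arbitrary.
\end{definition}

Whatever the rank, Step 2 consists of $O(1/\eta)$ least squares problems, each over a simplex of at most $n$ weights.

\begin{theorem}[Recovery of every community]\label{thm:recovery}
For every $\bar\theta\geq1$ there is $n_0$ such that the following holds for $n\geq n_0$ and $\rho\in[\log(n)/n,1]$, with $\epsilon = (n\rho)^{-c}$ as above. Suppose that
\[
k\geq2,\qquad \theta\leq\bar\theta,\qquad \min_a\alpha_a\geq\epsilon,\qquad \min_{a\neq a'}\max_b\lvert B_{ab}-B_{a'b}\rvert\geq\epsilon .
\]
Then, with probability at least $1-\epsilon$, Definition~\ref{def:unknown} returns $\hat k = k$ and, after relabelling,
\[
\max_{a,b}\lvert\hat B_{ab}-B_{ab}\rvert\leq\epsilon,\qquad\max_a\lvert\hat\alpha_a-\alpha_a\rvert\leq\epsilon .
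\]
\end{theorem}

In particular, $k$, $B$ and $\alpha$ are estimated consistently in every fixed model with $k\geq2$, $\theta\leq\bar\theta$ and distinct rows of $B$. Distinctness is unavoidable, since merging two communities with equal rows does not change the law of the graph. Two other restrictions in our theorems are also necessary.

\begin{lemma}[Limits of estimation]\label{lem:limits}
(i) For every $\theta>0$, the minimax risk over $\mathcal M(1,\theta)\cup\mathcal M(1,2\theta+1)$ is bounded away from zero, uniformly in $n$ and $\rho$. (ii) If $\bar\theta = 4l+1$ for an integer $l\geq1$, no estimator satisfies the conclusion of Theorem~\ref{thm:recovery} with an exponent $c>1/(2l)$.
\end{lemma}

\section{Conclusion}
A low-dimensional spectral embedding determines the communities of a mixed membership stochastic blockmodel, including those inside the polytope. For known concentration $\theta$, rank at most $d$ with $d \geq 2$, and $n\rho \geq \log n$, the minimax rate over any number of communities is $n^{-1/(2\theta+d)}+(n\rho)^{-1/2}$. For bounded but unknown concentration, two or more communities that are not too small or too similar can be counted and recovered individually. Both results rely on the Dirichlet assumption. The procedures were tuned for the proofs and have not been tested numerically. We have not determined the sharp rate for $d=1$, or the best exponent in Theorem~\ref{thm:recovery}.

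\appendix
\section{Appendix}
We begin with the accuracy of the embedding. Let $\E_0$ denote expectation given $A_0$ and $\pi_1,\ldots,\pi_N$. In the coordinates of Definition~\ref{def:embedding}, community $a$ is located at
\[
v_a = N^{-1}\sum_{i\leq N}(B\pi_i)_a\,z_i ,
\]
a point of the unit ball. When analysing the estimators, $G$, $\phi$ and $R$ refer to these points. Under $\E_0$, the columns $(A_{ij})_{i\leq N}$, $j>N$, are independent and identically distributed. With $X_j = V^T\pi_j$,
\begin{equation}\label{eq:oos}
\E_0(\hat X_j\mid\pi_j) = X_j,\qquad \E_0(\lVert\hat X_j-X_j\rVert^2\mid\pi_j)\leq1/\Delta .
\end{equation}
For every distribution $H$,
\begin{equation}\label{eq:envelope}
\lvert\hat R_{\vartheta,H}(t)-R_{\vartheta,H}(t)\rvert\leq \varepsilon_\vartheta(t) := \lvert\hat\phi-\phi\rvert(t)+\vartheta\int_0^1y^{\vartheta-1}\lvert\hat\phi-\phi\rvert(yt)\,dy .
\end{equation}

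\begin{lemma}[Accuracy of the embedding]\label{lem:embedding}
Let $d \geq 1$ and $\rank(B)\leq d$. There is an event $\mathcal E$, determined by $A_0$ and $\pi_1,\ldots,\pi_N$, with
\[
\Prob(\mathcal E)\geq1-N^{-1}-(3\sqrt N)^de^{-\sqrt N/8},
\]
on which at most $d$ eigenvalues of $A_0/\rho$ have magnitude $N\tau_0$ or more, and the following hold for every $\tau\geq\tau_0$. First,
\begin{equation}\label{eq:reconstruct}
\sum_{a,b}w_aw_b\lvert v_a^T\Lambda^{-1}v_b-B_{ab}\rvert\leq Cd^4\tau,\qquad\sum_aw_a\lVert\Lambda^{-1}v_a\rVert\leq Cd^3 .
\end{equation}
Second, if $\lVert t\rVert^2\leq\min(\Delta,\sqrt N/\tau)$, then $\E_0\,\varepsilon_\vartheta(t)^2\leq Cd^6/N$ for all $\vartheta>0$. Here $C$ depends only on an upper bound for $\theta$.
\end{lemma}

\begin{proof}
Write $\avg$ for an average over $i\leq N$, or over $i,i'\leq N$, and let $P = (\pi_i^TB\pi_{i'})_{i,i'\leq N}$.

\emph{The event.} Theorem 5.2 of \citet{lei2015} states the following. If a graph on $N$ nodes has independent edges with probabilities at most $\Delta/N$, and $\Delta\geq c_0\log N$, then its adjacency matrix is within $C(c_0)\sqrt\Delta$ of its mean in spectral norm with probability at least $1-1/N$. Here $c_0 = 1/3$, and the diagonal of $P$ has norm at most one. So, for an absolute constant $c_1\geq1$, with that probability
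\begin{equation}\label{eq:concentration}
\lVert A_0/\rho-P\rVert\leq c_1N\Delta^{-1/2}/2 = N\tau_0/2 .
\end{equation}
Next take an $N^{-1/2}$-net, with at most $(3\sqrt N)^d$ points, of the unit ball of the range of $B$ under $\lVert\cdot\rVert_\infty$. For a net point $y$ with $\E\lvert\pi^Ty\rvert\geq N^{-1/2}$, Chernoff's bound gives $\avg\lvert\pi_i^Ty\rvert\geq\E\lvert\pi^Ty\rvert/2$, except with probability $e^{-\sqrt N/8}$. Let $\mathcal E$ be the event that all these inequalities and \eqref{eq:concentration} hold. On $\mathcal E$, every $y$ in the range of $B$ satisfies $\E\lvert\pi^Ty\rvert\leq2\avg\lvert\pi_i^Ty\rvert+4N^{-1/2}\lVert y\rVert_\infty$. By Lemma~\ref{lem:identities}, $\beta\pi^Ty+(1-\beta)y_a$ has the law of $\pi^Ty$, so $(1+\theta)^{-1}\sum_aw_a\lvert y_a\rvert\leq2\E\lvert\pi^Ty\rvert$. Since $N^{-1/2}\leq\tau$,
\begin{equation}\label{eq:transfer}
\sum_aw_a\lvert y_a\rvert\leq C\left(\avg\lvert\pi_i^Ty\rvert+\tau\lVert y\rVert_\infty\right)\quad\text{for all $y$ in the range of $B$.}
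\end{equation}
The claim about eigenvalues follows from \eqref{eq:concentration} and Weyl's inequality.

\emph{The basis.} The maximiser $M$ exists because the $u_i$ span their space. By the polar decomposition, it also maximises $\log\lvert\det M\rvert-\avg\lVert Mu_i\rVert$ over all invertible matrices. Differentiating along $(I+sS)M$ at $s=0$, for arbitrary $S$, gives $\avg z_if_i^T = I$. Taking traces shows that $\avg\lVert f_i\rVert$ is the number of retained eigenvalues. After Step 3 we therefore still have
\[
\avg z_if_i^T = I,\qquad\avg\lVert f_i\rVert\leq d,\qquad\lVert z_i\rVert\leq1,\qquad\lVert\Lambda^{-1}\rVert\leq1/\tau .
\]
The matrix $\tilde P-P$ has rank at most $2d$ and norm at most $3N\tau/2$, so its average absolute entry is at most $3\sqrt d\,\tau$. Deleting coordinates changes the entries by at most $d^2\tau$ on average. Hence $\Xi_{ii'} = P_{ii'}-f_i^T\Lambda f_{i'}$ satisfies $\avg\lvert\Xi_{ii'}\rvert\leq4d^2\tau$.

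\emph{Proof of \eqref{eq:reconstruct}.} For $i\leq N$ put $x_i = V^T\pi_i = N^{-1}\sum_{i'}z_{i'}P_{i'i}$. Then $x_i = \Lambda f_i+\xi_i$, where $\xi_i = N^{-1}\sum_{i'}z_{i'}\Xi_{i'i}$ and $\avg\lVert\xi_i\rVert\leq4d^2\tau$. In particular $\avg\lVert\Lambda^{-1}x_i\rVert\leq5d^2$. The columns of $V\Lambda^{-1}$ lie in the range of $B$ and have entries bounded by $1/\tau$. Applying \eqref{eq:transfer} to each column gives the second bound in \eqref{eq:reconstruct}.

The symmetric matrix $D = V\Lambda^{-1}V^T-B$ also has its columns in the range of $B$, and
\[
\pi_i^TD\pi_{i'} = -\Xi_{ii'}+f_i^T\xi_{i'}+\xi_i^Tf_{i'}+\xi_i^T\Lambda^{-1}\xi_{i'},
\]
so that $\avg\lvert\pi_i^TD\pi_{i'}\rvert\leq28d^4\tau$. We have $\lVert De_b\rVert_\infty\leq1+\lVert\Lambda^{-1}v_b\rVert$ and $\lVert D\pi_i\rVert_\infty\leq1+\lVert\Lambda^{-1}x_i\rVert$. Applying \eqref{eq:transfer} first to each $De_b$ and then to each $D\pi_i$ gives
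\[
\sum_{a,b}w_aw_b\lvert D_{ab}\rvert\leq C\avg\sum_bw_b\lvert(D\pi_i)_b\rvert+Cd^3\tau\leq Cd^4\tau .
\]
In the same way, $f_i^Tx_{i'}-P_{ii'} = f_i^T\xi_{i'}-\Xi_{ii'}$, and \eqref{eq:transfer} applied to each $Vf_i-B\pi_i$ gives
\begin{equation}\label{eq:profile}
\sum_aw_a\,q_a\leq Cd^3\tau,\qquad\text{where } q_a = \avg\lvert f_i^Tv_a-(B\pi_i)_a\rvert .
\end{equation}

\emph{The characteristic function.} Put $t_i = t^Tz_i/N$ and $Y_j = \prod_i(1+\ii t_iA_{ij}/\rho)$. Then
\[
\E_0(\lvert Y_j\rvert^2\mid\pi_j) = \prod_i(1+t_i^2p_{ij}/\rho)\leq\exp(\lVert t\rVert^2/\Delta)\leq e .
\]
The $j$th summand of $\hat\phi(t)$ has modulus at most $\lvert Y_j\rvert$, so $\hat\phi(t)$ has conditional variance at most $e/N$.

For the bias, first replace $\hat p_{ij}$ by $p_{ij}$. Given $\pi_j$, the summand then has mean $\prod_i(1+\ii t_ip_{ij})\exp(-t_i^2p_{ij}^2/2)$. For real $x$ we have $\lvert\log(1+\ii x)-\ii x-x^2/2\rvert\leq\lvert x\rvert^3/3$. Also $\sum_it_ip_{ij} = t^TX_j$ and $\sum_i\lvert t_i\rvert^3\leq\lVert t\rVert^3/N^2\leq N^{-1/2}$. So this mean is within $N^{-1/2}$ of $\exp(\ii t^TX_j)$. The replacement changes the summand by at most
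\[
\lvert Y_j\rvert\sum_it_i^2\lvert\hat p_{ij}-p_{ij}\rvert\leq\lvert Y_j\rvert\,\frac{\lVert t\rVert^2}N\Big(d\lVert\hat X_j-X_j\rVert+\sum_a\pi_{ja}q_a\Big).
\]
By the Cauchy--Schwarz inequality given $\pi_j$, together with \eqref{eq:oos} and \eqref{eq:profile}, this has mean at most $Cd^3\tau\lVert t\rVert^2/N\leq Cd^3N^{-1/2}$. Thus $\E_0\lvert\hat\phi-\phi\rvert^2(t)\leq Cd^6/N$. The bound for $\varepsilon_\vartheta$ follows by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Fix a unit vector $\omega$, and write
\[
\chi(u) = \chi_G(u\omega)-\chi_H(u\omega),\qquad Q = \int_0^T(1+u)^{2\theta-1}\lvert R_{\theta,H}(u\omega)\rvert^2\,du .
\]
Thus $\chi$ is the characteristic function of a real signed measure on $[-1,1]$, and $\lvert\chi\rvert\leq2$. We first prove
\begin{equation}\label{eq:ray}
\int_0^{T/2}\frac{\lvert\chi(u)\rvert^2}{1+u}\,du\leq C(Q+T^{-d}).
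\end{equation}

\emph{Inverting the convolution.} Let $\chi_+ = \chi1_{[0,\infty)}$, and let $g(u) = u^\theta R_{\theta,H}(u\omega)$ for $u\geq0$ and $g(u)=0$ otherwise. Because $R_{\theta,G} = 0$,
\[
g(u) = \theta\int_0^uy^{\theta-1}\phi(y\omega)\chi(u-y)\,dy .
\]
Writing $\Lap$ for the Laplace transform, \eqref{eq:CR} gives $\Lap g = \Gamma(\theta+1)\,S\,\Lap\chi_+$ on $\real s>0$. Here $S(s) = \prod_a(s-\ii\,\omega^Tv_a)^{-\alpha_a}$ has no zeros, and $\lvert1/S(s)\rvert\leq(1+\lvert s\rvert)^\theta$.

Fix a smooth even probability density $\kappa$ supported in $[-1/8,1/8]$, and put $\kappa_+(u) = \kappa(u-1/8)$. On $\real s>0$, $\Lap\kappa_+$ decays faster than any power of $\lvert s\rvert$. So $\Lap\kappa_+/\{\Gamma(\theta+1)S\}$ is analytic there and bounded by $C(1+\lvert s\rvert)^{-2}$. By the Paley--Wiener theorem, it is the Laplace transform of a function $\mu\in L^2(0,\infty)$ whose Fourier transform is bounded by $C$. Therefore $\kappa_+*\chi_+ = \mu*g$. The values of $\mu*g$ on $[0,y]$ involve only those of $g$ on $[0,y]$, so Plancherel's theorem gives
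\[
\int_0^y\lvert\kappa_+*\chi_+\rvert^2\leq C\int_0^y\lvert g\rvert^2\qquad\text{for all }y>0 .
\]
Let $\xi = \kappa*\chi$ and $T' = T-1/8$. For $u\geq1/8$ we have $\xi(u) = (\kappa_+*\chi_+)(u+1/8)$, so $\int_{1/8}^y\lvert\xi\rvert^2\leq C\int_0^{y+1/8}\lvert g\rvert^2$. Using $(1+u)^{-1} = (1+T')^{-1}+\int_u^{T'}(1+y)^{-2}dy$ and $\xi(-u) = \overline{\xi(u)}$, we obtain
\begin{equation}\label{eq:smoothed}
\int_{1/8\leq\lvert u\rvert\leq T'}\frac{\lvert\xi(u)\rvert^2}{1+\lvert u\rvert}\,du\leq C\int_0^T\frac{\lvert g(u)\rvert^2}{1+u}\,du\leq CQ .
\end{equation}

\emph{Removing the smoothing.} The Fourier transform of $\kappa$ is at least $1/2$ on $[-2,2]$. Choose a Schwartz function $q$ whose Fourier transform is supported in $[-2,2]$, takes values in $[0,2]$, and is the reciprocal of that of $\kappa$ on $[-1,1]$. Then $\chi = q*\xi$ and $\lVert q\rVert_\infty\leq8/(2\pi)<2$. Split $\xi = \xi_0+\xi_1+\xi_2$ according to whether $\lvert u\rvert<1/8$, $1/8\leq\lvert u\rvert\leq T'$ or $\lvert u\rvert>T'$. Since $\lvert\xi\rvert\leq2$, we have $\lvert q*\xi_2\rvert\leq CT^{-d}$ on $[-T/2,T/2]$.

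Let $m_0 = \sup_{\lvert u\rvert\leq1/4}\lvert\chi(u)\rvert$. Then $\lvert\xi_0\rvert\leq m_0$, so $\lvert q*\xi_0\rvert\leq m_0/2$. By \eqref{eq:smoothed} and the Cauchy--Schwarz inequality, $\lvert q*\xi_1\rvert\leq C\sqrt Q$ on $[-1/4,1/4]$. Hence $m_0\leq m_0/2+C\sqrt Q+CT^{-d}$, that is, $m_0\leq C(\sqrt Q+T^{-d})$. Convolution with $q$ is bounded on $L^2\{du/(1+\lvert u\rvert)\}$, because translation by $y$ has norm at most $(1+\lvert y\rvert)^{1/2}$ on that space. Applying this to $\xi_0+\xi_1$ proves \eqref{eq:ray}.

\emph{The Wasserstein distance.} Let $f$ be $1$-Lipschitz with $f(0) = 0$. Multiplying by $\min\{1,(2-\lVert x\rVert)_+\}$ leaves it unchanged on the unit ball, and makes it $3$-Lipschitz with support in the ball of radius $2$. Its Sobolev $H^1$ norm is then at most $C$. Let $K$ be a Schwartz probability density on $\R^d$ whose Fourier transform is supported in the unit ball. Convolving $f$ with $(T/2)^dK(Tx/2)$ changes it by at most $C/T$. Fourier inversion, the Cauchy--Schwarz inequality and Kantorovich duality now give
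\[
W_1(G,H)^2\leq CT^{-2}+C\int_{\lVert t\rVert\leq T/2}\frac{\lvert\chi_G(t)-\chi_H(t)\rvert^2}{(1+\lVert t\rVert)^2}\,dt .
\]
In polar coordinates the radial weight is $u^{d-1}(1+u)^{-2}\leq T^{d-2}(1+u)^{-1}$. Averaging \eqref{eq:ray} over $\omega$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, upper bound]
Constants depend on $d$ and $\theta$. The loss is at most one and $\Prob(\mathcal E^c)\leq C/N$, so we may work on $\mathcal E$. There $\hat d\leq d$, so $\tau\leq Cr_n$, and it suffices to show that the loss has $\E_0$-mean at most $C\tau$. We may assume $\tau\leq1/2$.

The choice $T = 1/\tau$ satisfies $T^2\leq\Delta$ and $T^2\tau\leq\sqrt N$. Lemma~\ref{lem:embedding} therefore gives $\E_0\lVert\varepsilon_\theta\rVert_T^2\leq CT^{2\theta}/N$. Let $G^\circ$ be obtained from $G$ by rounding each coordinate of each $v_a$ towards zero onto the grid. Then $\lvert R_{\theta,G^\circ}(t)\rvert\leq\sqrt d\,T/N\leq CN^{-1/2}$ for $\lVert t\rVert\leq T$. By \eqref{eq:envelope} and the definition of $\hat G$,
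\[
\lVert R_{\theta,\hat G}\rVert_T\leq\lVert R_{\theta,G^\circ}\rVert_T+2\lVert\varepsilon_\theta\rVert_T .
\]
Write $W = W_1(G,\hat G)$. Lemma~\ref{lem:stability}, in dimension $\hat d$, and the bound $T^{2\theta+\hat d}\leq N$ give
\[
\E_0W^2\leq C\big(T^{-2}+T^{2\theta+\hat d-2}/N\big)\leq C\tau^2 .
\]
For any vectors $v,v',\hat v,\hat v'$,
\begin{equation}\label{eq:bilinear}
\lvert\hat v^T\Lambda^{-1}\hat v'-v^T\Lambda^{-1}v'\rvert\leq\lVert\hat v-v\rVert\lVert\Lambda^{-1}v'\rVert+\lVert\Lambda^{-1}v\rVert\lVert\hat v'-v'\rVert+\lVert\hat v-v\rVert\lVert\hat v'-v'\rVert/\tau .
\end{equation}
Average this over two independent copies of a coupling that attains $W$, and use \eqref{eq:reconstruct}. Truncation to $[0,1]$ can only reduce the error, so the loss is at most $C\tau+CW+W^2/\tau$. This has $\E_0$-mean at most $C\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, lower bound]
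We treat the two terms of $r_n$ separately.

\emph{The term $(n\rho)^{-1/2}$.} This is a second moment calculation of the kind used by \citet{mossel2015}. Take $k = 2$, $\alpha = (\theta/2,\theta/2)$ and $\delta = (n\rho)^{-1/2}/4$. Compare $B_{ab} = 1/2$ with $B_{ab} = 1/2+(-1)^{a+b}\delta$. Both are non-negative definite, and the loss between them is $\delta$. Let $y_i = (\pi_{i1}-\pi_{i2})(\pi'_{i1}-\pi'_{i2})$, where $\pi'_i$ is an independent copy of $\pi_i$. The $y_i$ are independent, symmetric and bounded by one. Under the first model, the second moment of the likelihood ratio is
\[
\E\prod_{i<j}(1+\lambda y_iy_j)\leq\E\exp\Big\{\frac\lambda2\Big(\sum_iy_i\Big)^2\Big\}\leq(1-n\lambda)^{-1/2},\qquad\lambda = \frac{\rho^2\delta^2}{(\rho/2)(1-\rho/2)}\leq\frac1{4n}.
\]
The total variation distance between the two graph laws is therefore below $1/2$, and every estimator has risk at least $\delta/4$ under one of them.

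\emph{Diffuse community distributions.} For a finite measure $\nu$ on the unit ball of $\R^d$, with mass $\lvert\nu\rvert\in(0,\theta]$, let $\mathcal D(\nu)$ be the law of the mean of a Dirichlet process with parameter $\nu$. By \citet{sethuraman1994}, it is the law of
\begin{equation}\label{eq:stick}
\sum_{l\geq1}p_lU_l,\qquad p_l = (1-\beta_l)\beta_1\cdots\beta_{l-1},
\end{equation}
where $U_l\sim\nu/\lvert\nu\rvert$ and $\beta_l\sim\text{Beta}(\lvert\nu\rvert,1)$ are all independent. We use three properties.
\begin{enumerate}
\item[(a)] $\mathcal D(\nu_0+\nu_1+\nu_2)$ is the law of $\sum_lS_lY_l$, where $S\sim\text{Dirichlet}(\lvert\nu_0\rvert,\lvert\nu_1\rvert,\lvert\nu_2\rvert)$ and $Y_l\sim\mathcal D(\nu_l)$ are independent. This follows by superposing gamma processes.
\item[(b)] By \eqref{eq:stick}, the moments of $\mathcal D(\nu)$ up to any degree depend only on the moments of $\nu$ up to that degree, including its mass.
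\item[(c)] If $\nu/\lvert\nu\rvert$ has density $g$, then $\mathcal D(\nu)$ has a density $f$, and $\lVert\partial^\gamma f\rVert_q\leq C_\gamma\lVert\partial^\gamma g\rVert_q$ for $q = 1,2$ and every multi-index $\gamma$ for which the right side is defined.
\end{enumerate}
For (c), condition on the weights in \eqref{eq:stick} and differentiate the density of the term with the largest weight. It then suffices that $\max_lp_l$ has all negative moments bounded, uniformly in $\nu$. If $\max_lp_l\leq y\leq1/(2j)$, then $1-\beta_l\leq2y$ for all $l\leq j$. This has probability at most $\{2y\max(1,\theta)\}^j$, and $j$ is arbitrary.

Let $v(x) = v_0+Dx$, where $v_0 = (2\sqrt d)^{-1}(1,\ldots,1)^T$ and $D$ is a fixed diagonal matrix with distinct entries in $(0,1/8]$. Then $v(x)^Tv(x')\in[0,1]$ on the unit ball. To a measure $\nu$ of mass $\theta$ we associate the graph with edge probabilities $\rho\,v(X_i)^Tv(X_j)$, where the $X_i\sim\mathcal D(\nu)$ are independent. When $\nu = \sum_a\alpha_a\delta_{x_a}$, this is the member of $\mathcal M(d,\theta)$ with $B_{ab} = v(x_a)^Tv(x_b)$, which is non-negative definite. The loss extends to general $\nu$ through couplings of $\nu/\theta$. If $\nu$ is rounded onto finer and finer finite grids, with $n$ fixed, the rounded models converge to it in loss and, by \eqref{eq:stick}, their graph laws converge in total variation. It therefore suffices to bound the maximum risk over general $\nu$ from below.

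\emph{The hypotheses.} Put $\theta_1 = \min(\theta,1)/2$, $\theta_0 = \theta-\theta_1$ and $L = \lceil2\theta+d\rceil\geq3$. Let $g_0$ be a smooth radial probability density on $\R^d$, positive exactly on the open unit ball. Let $\mathcal C$ be the cube of side $1/(2\sqrt d)$ centred at the origin, which lies in the ball of radius $1/4$. Divide it into $m^d$ equal cells, where $m\geq2$, and put $h = 1/m$. Fix a non-zero smooth function $\psi$, supported in the interior of the unit cube, with $\lvert\psi\rvert\leq1/2$ and orthogonal to all polynomials of degree less than $L$. Let $\psi_j$ be $\psi$ translated and dilated onto cell $j$, with its height unchanged. For $\sigma\in\{-1,1\}^{m^d}$, let $\nu_\sigma$ have density
\[
\theta_0g_0+\frac{\theta_1}{\mathrm{vol}(\mathcal C)}\Big(1_{\mathcal C}+\sum_j\sigma_j\psi_j\Big).
\]

\emph{Separation in loss.} When $U\sim\nu_\sigma/\theta$, the vector $v(U)$ has mean $v_0$ and second moment matrix $\Sigma = v_0v_0^T+\lambda D^2$, for a constant $\lambda>0$ that does not depend on $\sigma$ or $m$. The vectors $\Sigma^lv_0$, $0\leq l<d$, have the same span as the vectors $D^{2l}v_0$, which is $\R^d$ by Vandermonde's determinant.

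Take independent copies $(U_l,U_l')$, $l \geq 0$, of any coupling of $\nu_\sigma/\theta$ and $\nu_{\sigma'}/\theta$, and put $\delta = \E\lvert v(U_0)^Tv(U_1)-v(U_0')^Tv(U_1')\rvert$. We have
\[
v(U_0)^T\Sigma^lv_0 = \E\Big\{\prod_{i=0}^lv(U_i)^Tv(U_{i+1})\Bigm|U_0,U_0'\Big\},
\]
and likewise with primes. All factors lie in $[0,1]$, so telescoping gives $\E\lvert(U_0-U_0')^TD\Sigma^lv_0\rvert\leq(l+1)\delta$. Hence $\E\lVert U_0-U_0'\rVert\leq C\delta$. The function $h\sum_j(\sigma_j-\sigma_j')\psi_j$ is $C$-Lipschitz, and integrating it against $\nu_\sigma-\nu_{\sigma'}$ now shows that
\begin{equation}\label{eq:separation}
\ell(\nu_\sigma,\nu_{\sigma'})\geq c\,h^{d+1}\,\#\{j:\sigma_j\neq\sigma_j'\}.
\end{equation}

\emph{Closeness in law.} Let $\sigma$ and $\sigma'$ differ in one cell, and let $f$ and $f'$ be the densities of $\mathcal D(\nu_\sigma)$ and $\mathcal D(\nu_{\sigma'})$. We claim that
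\begin{equation}\label{eq:hellinger}
\int(\sqrt f-\sqrt{f'})^2\leq Ch^{2\theta+d}.
\end{equation}
Apply (a) with $\nu_0 = \theta_0g_0$, with $\nu_2$ the part of the cube term on that cell, and with $\nu_1$ the rest. The mass of $\nu_2$ is $s = \theta_1h^d\leq\theta_1/4$. Only the law of $Y_2$ differs between the hypotheses. Its two laws lie in a set of diameter at most $h$ and, by (b), have equal moments of degree less than $L$. By (c), all derivatives of the density of $Y_0$ are in $L^1\cap L^2$, and the densities of $Y_1$ and $Y_2$ have $L^2$ norms at most $C$ and $Ch^{-d/2}$ respectively.

Let $g_S$ be the difference between the two conditional densities given $S$, so that $f-f' = \E g_S$. Put $u = S_0+S_1$ and $\zeta = \min\{1,(hS_2/S_0)^L\}$. Taylor's formula for the density of $S_0Y_0$, and Young's inequality, give
\[
\lVert g_S\rVert_1\leq C\zeta,\qquad\lVert g_S\rVert_2\leq C\zeta u^{-d/2},\qquad\lVert g_S\rVert_2\leq C(hS_2)^{-d/2}.
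\]
For the second bound, the $L^2$ norm is placed on the factor $S_0Y_0$ if $S_0\geq S_1$, and on $S_1Y_1$ otherwise. For the third it is placed on $S_2Y_2$.

The variable $u$ is $\text{Beta}(\theta-s,s)$, with density at most $Cs\,u^{\theta-s-1}(1-u)^{s-1}$. It is independent of $S_0/u\sim\text{Beta}(\theta_0,\theta_1-s)$. As $L>\theta_0$, it follows that $\E(\zeta\mid u)\leq C\{h(1-u)/u\}^{\theta_0}$. Using the third bound when $u\leq h$ and the second otherwise,
\[
\lVert f-f'\rVert_2\leq Cs\left\{h^{-d/2}\int_0^hu^{\theta-s-1}du+h^{\theta_0}\int_h^1u^{\theta_1-s-1-d/2}(1-u)^{\theta_0-1}du\right\}\leq Cs\,h^{\theta-s-d/2},
\]
because $\theta_1-d/2\leq-1/2$. Since $h^{-s}\leq C$, we obtain $\lVert f-f'\rVert_2^2\leq Ch^{2\theta+d}$.

On the ball of radius $3/4$ we have $f\geq c$. To see this, write \eqref{eq:stick} as $(1-\beta_1)U_1+\beta_1X'$ with $\lVert X'\rVert\leq1$, restrict to $\beta_1\leq1/20$, and use that $g_0$ is bounded below on the ball of radius $9/10$. So that ball contributes at most $Ch^{2\theta+d}$ to \eqref{eq:hellinger}. Outside it, $g_S$ vanishes unless $S_0>1/2$, in which case $\lVert g_S\rVert_1\leq Ch^L$. As $(\sqrt f-\sqrt{f'})^2\leq\lvert f-f'\rvert$, this proves \eqref{eq:hellinger}.

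\emph{Conclusion.} Take $m = \lceil(C'n)^{1/(2\theta+d)}\rceil$ with $C'$ large. By \eqref{eq:hellinger}, for neighbouring hypotheses the laws of $(X_1,\ldots,X_n)$, and hence those of the graph, are within $1/2$ in total variation. Assouad's lemma \citep[Theorem 2.12]{tsybakov2009} then states that any estimator of $\sigma$ makes at least $m^d/4$ errors in expectation, for some $\sigma$. Apply this to the hypothesis nearest in loss to a given estimate. By \eqref{eq:separation} and the triangle inequality, the maximum risk of that estimate is at least $ch\geq c'n^{-1/(2\theta+d)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:largest}]
In this proof $O(x)$ denotes a quantity of modulus at most $\varsigma^{-C}x$, where $C$ depends only on $\bar\theta$. Note that $k = O(1)$. Fix $a$ and translate so that $v_a = 0$, which leaves $\lvert R_{\vartheta,H}\rvert$ unchanged. For $h>0$ put
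\[
I_\lambda(h) = \int_0^\infty u^{\lambda-1}e^{-hu}\phi(u)\,du,\qquad p = \alpha_a+\vartheta-\theta,\qquad J_l = h^{p+l}I_{\vartheta+l}(h).
\]

\emph{What the true model implies.} By \eqref{eq:CR}, $I_\theta(h) = \Gamma(\theta)h^{-\alpha_a}g(h)$, where $g(h) = \prod_{b\neq a}(h-\ii v_b)^{-\alpha_b}$. Since $\varsigma\leq\lvert v_b\rvert\leq2$, we have $\lvert g(0)\rvert\geq2^{-\theta}$ and $\lvert g^{(l)}(h)\rvert\leq C_l\,\varsigma^{-\theta}\max(h,\varsigma)^{-l}$. Let $l_0 = \lceil\bar\theta\rceil+4$ and $K = \Gamma(\theta)g(0)/\Gamma(\alpha_a)$, so that $K$ and $1/K$ are $O(1)$. Differentiating $l_0$ times gives, for all $h>0$,
\[
I_{\theta+l_0}(h) = h^{-\alpha_a-l_0}\left[K\,\Gamma(\alpha_a+l_0)+O\{\min(\sqrt h,1)\}\right].
\]
For $l = 0,1,2$, put $\mu = \theta+l_0-\vartheta-l\geq1$. By Fubini's theorem,
\[
I_{\vartheta+l}(h) = \frac1{\Gamma(\mu)}\int_0^\infty y^{\mu-1}I_{\theta+l_0}(h+y)\,dy .
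\]
Evaluating the resulting beta integrals, and using $p\geq\varsigma$ when $l = 0$, we get
\begin{equation}\label{eq:true}
J_0 = O(1),\qquad J_1 = K\,\Gamma(p+1)+O(\sqrt h),\qquad J_2 = K\,\Gamma(p+2)+O(\sqrt h).
\end{equation}

\emph{What a small residual implies.} Now take $h = \varsigma^{L_0}$ and $L = (2\bar\theta+9)L_0$, where $L_0$ is large. The constants implicit in $O(\cdot)$ do not depend on $L_0$. Split the following integral at $\varsigma^{-L}$. The Cauchy--Schwarz inequality below that point, and the bound $\lvert R_{\vartheta,H}(u)\rvert\leq2\leq2u\varsigma^L$ above it, give
\[
\int_0^\infty(u^\vartheta+u^{\vartheta+1})e^{-hu}\lvert R_{\vartheta,H}(u)\rvert\,du\leq Ch^{-\bar\theta-4}\varsigma^{L/2} = C\sqrt h .
\]
The Laplace transform of $u^\vartheta R_{\vartheta,H}(u)$ is $I_{\vartheta+1}(h)-\vartheta I_\vartheta(h)\int(h-\ii x)^{-1}H(dx)$. This expression and its derivative in $h$ are therefore $O(\sqrt h)$. With $Z_l = \vartheta\int\{h/(h-\ii x)\}^lH(dx)$, so that $\lvert Z_l\rvert\leq\vartheta$, it follows that
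\begin{equation}\label{eq:trial}
J_1 = J_0Z_1+O(\sqrt h),\qquad J_2 = J_1Z_1+J_0Z_2+O(\sqrt h).
\end{equation}
For large $L_0$, \eqref{eq:true} and the first relation in \eqref{eq:trial} show that $1/(J_0Z_1) = O(1)$. Hence $1/J_0$ and $1/Z_1$ are $O(1)$. Since $J_2 = (p+1)J_1+O(\sqrt h)$, dividing by $J_0$ gives
\[
(p+1)Z_1 = Z_1^2+Z_2+O(\sqrt h).
\]

\emph{Positivity.} If $z = h/(h-\ii x)$ with $x$ real, then $\real(z^2)\leq\lvert z\rvert^2 = \real z$. So $m_a = \real Z_1$ satisfies $m_a\geq0$ and $\real Z_2\leq m_a$. Taking real parts in the last display, and using $\real(Z_1^2) = 2m_a^2-\lvert Z_1\rvert^2$,
\[
p\,m_a+\lvert Z_1\rvert^2\leq2m_a^2+O(\sqrt h).
\]
For large $L_0$ this shows that $1/m_a = O(1)$. As $\lvert Z_1\rvert\geq m_a$, it then shows that $m_a\geq p-O(\sqrt h)$. In the original coordinates, we have proved for every $a$ that
\begin{equation}\label{eq:mass}
\vartheta\int\frac{h^2}{h^2+(x-v_a)^2}\,H(dx)\geq\alpha_a+(\vartheta-\theta)-O(\sqrt h).
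\end{equation}
The integrands sum over $a$ to at most $1+4kh^2/\varsigma^2$. Hence $\theta+k(\vartheta-\theta)\leq\vartheta+O(\sqrt h)$, and $k\geq2$ forces $\vartheta-\theta = O(\sqrt h)$. Outside $\mathcal I_a$ the integrand in \eqref{eq:mass} is at most $9h^2/\varsigma^2$, so $\vartheta H(\mathcal I_a)\geq\alpha_a-O(\sqrt h)$. The intervals are disjoint, and $\vartheta H$ has total mass $\sum_a\alpha_a+O(\sqrt h)$. The sum in the conclusion of the lemma is therefore $O(\sqrt h)$, which is at most $\varsigma$ for large $L_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Constants depend only on $\bar\theta$, and $n$ is large, so that $\Delta$ is large and $\epsilon$ is small. The choice of $c$ ensures that $\tau\geq\tau_0$, $T\leq\Delta^{1/16}$, $\eta\geq\Delta^{-1/8}$ and $100\,mT^3\eta\leq1$. Each of the four exceptional events below has probability $o(\epsilon)$, uniformly over the models considered.

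\emph{The embedded communities.} We have $\rank(B)\leq k\leq\bar\theta/\epsilon$ and $w_a\geq\epsilon/\bar\theta$. Apply Lemma~\ref{lem:embedding} with $d=k$, and exclude $\mathcal E^c$. Then \eqref{eq:reconstruct} gives
\begin{equation}\label{eq:entrywise}
\max_{a,b}\lvert v_a^T\Lambda^{-1}v_b-B_{ab}\rvert\leq C\epsilon^4,\qquad\max_a\lVert\Lambda^{-1}v_a\rVert\leq C\epsilon^{-4}.
\end{equation}
Any two rows of $B$ differ by at least $\epsilon$ in some entry, so $\lVert v_a-v_b\rVert\geq\epsilon^6$ for $a\neq b$.

\emph{Feasibility.} By Lemma~\ref{lem:identities}, $X_j$ is within $2\eta$ of $v_a$ with probability at least $w_a\eta^\theta\geq w_a\Delta^{-1/4}$. By \eqref{eq:oos}, $\hat X_j$ is within $\eta$ of $X_j$ with conditional probability at least $1/2$. So, except with probability $k\exp\{-\lfloor\Delta\rfloor\epsilon\Delta^{-1/4}/(2\bar\theta)\}$, every $v_a$ has a candidate within $3\eta$. Let $H$ put mass $w_a$ on such a candidate, and let $\vartheta$ be a multiple of $\eta$ in $[\theta,\theta+\eta]$. The $\text{Beta}(\theta,1)$ and $\text{Beta}(\vartheta,1)$ densities are within $2\eta/\theta$ in $L^1$. Hence $\lvert R_{\vartheta,H}(t)\rvert\leq3\eta T+2\eta/\theta\leq5\eta T$ for $\lVert t\rVert\leq T$, and
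\[
\sum_l\int_0^T\lvert R_{\vartheta,H}(u\omega_l)\rvert^2du\leq25\,mT^3\eta^2\leq\eta/4 .
\]
By Lemma~\ref{lem:embedding} and Markov's inequality, $\sum_l\int_0^T\varepsilon_{\vartheta'}(u\omega_l)^2du\leq\eta/4$ for every multiple $\vartheta'$ of $\eta$ in $(0,\bar\theta+1]$, except with probability $CmT\epsilon^{-6}/(N\eta^2)\leq\Delta^{-1/2}$. By \eqref{eq:envelope}, the pair $(\vartheta,H)$ is then feasible in Step 2, so that $\hat\theta\geq\theta$. By \eqref{eq:envelope} again, for every $l$,
\begin{equation}\label{eq:fitted}
\int_0^T\lvert R_{\hat\theta,\hat G}(u\omega_l)\rvert^2du\leq3\eta\leq\varsigma^L .
\end{equation}

\emph{Directions.} Call a unit vector $\omega$ \emph{good} for a candidate $y$ if $\lvert\omega^Tz\rvert\geq\epsilon^3\lVert z\rVert$ for all $z$ of the form $v_a-v_b$ or $y-v_a$. In dimension at most $k$, a uniform direction fails this test for a given $z$ with probability at most $\sqrt k\,\epsilon^3$. It is therefore good with probability at least $1-2k^{5/2}\epsilon^3\geq1/2$. Except with probability $\Delta2^{-m}\leq1/\Delta$, every candidate has a good direction among $\omega_1,\ldots,\omega_m$. Along such a direction the projected communities are at least $\epsilon^9$ apart. By \eqref{eq:fitted}, Lemma~\ref{lem:largest} applies to the projections of $G$ and $\hat G$.

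\emph{Clustering.} Let $\mathcal B_a$ be the closed ball of radius $\tau$ around $v_a$. A candidate outside all these balls projects, along its good direction, further than $\epsilon^3\tau = \varsigma$ from every projected community. By Lemma~\ref{lem:largest}, such candidates have total $\hat\theta\hat G$-mass at most $m\varsigma$. Now fix one good direction. No point of $\mathcal B_b$ projects into $\mathcal I_a$ when $b\neq a$, so the lemma also gives
\[
\lvert\hat\theta\hat G(\mathcal B_a)-\alpha_a\rvert\leq(m+1)\varsigma\leq\epsilon^2 .
\]
It follows that each $\mathcal B_a$ contains a candidate, that all candidates in $\mathcal B_a$ are heavy, and that every heavy candidate is within $3\tau$ of some $v_a$. Since $\epsilon^6>12\tau$, Step 3 selects exactly one point for each community. Thus $\hat k = k$ and, after relabelling, $\lVert\hat v_a-v_a\rVert\leq3\tau$. The ball in Step 4 contains $\mathcal B_a$ and meets no other $\mathcal B_b$, so $\lvert\hat\alpha_a-\alpha_a\rvert\leq2\epsilon^2$. Finally, \eqref{eq:bilinear} and \eqref{eq:entrywise} give $\lvert\hat B_{ab}-B_{ab}\rvert\leq C\epsilon^4$.
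\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limits}]
In both parts $B_{ab} = v_av_b$ with $v_a\in[0,1]$.

(i) Two communities at $0$ and $1$, each with parameter $\theta+1/2$, give $X\sim\text{Beta}(\theta+1/2,\theta+1/2)$. This is also the law $\mathcal D(\nu)$ when $\nu$ is $\theta$ times the arcsine law on $[0,1]$ \citep{cifarelli2000}. Indeed, for $\lvert z\rvert<1$, both laws give $\E(1-zX)^{-\theta} = \{(1+\sqrt{1-z})/2\}^{-2\theta}$. The two graphs therefore have the same law. The loss between the two models is a positive constant, since the block entries lie in $\{0,1\}$ for the first and almost surely in $(0,1)$ for the second. Rounding $\nu$ onto fine grids, as in the proof of the lower bound, gives the claim.

(ii) Take $\rho = 1$ and $h = n^{-c'}$, where $1/(2l)<c'<c$. Place communities at $1/4$ and $3/4$, each with parameter $2l$. Add a group of communities of total parameter one, whose positions and parameters are the nodes and weights of Gauss quadrature for the uniform distribution on $[1/2-h,1/2+h]$. Use $l$ nodes in one model and $l+1$ in the other. For large $n$, both models satisfy the hypotheses of Theorem~\ref{thm:recovery} with $\epsilon = n^{-c}$.

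By properties (a) and (b) above, $X = SY_0+(1-S)Y_1$ with independent factors, where $S\sim\text{Beta}(4l,1)$, $Y_0$ is a rescaled $\text{Beta}(2l,2l)$ variable, and the two laws of $Y_1$ have equal moments of degree less than $2l$. The derivative of order $2l$ of the density of $Y_0$ is a finite measure. By Taylor's formula, the two laws of $X$ are within $Ch^{2l}\,\E S^{-2l} = 2Ch^{2l}$ in total variation. The graph laws are then within $2Cnh^{2l}\to0$, although the two models have different numbers of communities.
\end{proof}

\end{document}
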